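\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Growth of the Partition Function of Heavy-Tailed Mixing Data:\\
a Short Proof under a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function is the empirical absolute moment of the block sums of a sample. Grahovac, Jia, Leonenko and Taufer stated a formula for its rate of growth for stationary heavy-tailed sequences that are strongly mixing at an exponential rate and centered when the tail index exceeds one.

In this generality the formula is false, because neighbouring large values can cancel. We show that it is always an upper bound, and that it holds for all moment orders and block exponents if and only if a local non-cancellation condition is satisfied. The condition is automatic for independent data and for the heavy-tailed models simulated by those authors.

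The proof is short. Apart from elementary inequalities, it uses only the covariance inequality for mixing variables.
\end{abstract}

\section{Introduction}

The partition function is obtained by cutting a sample into blocks and averaging a power of the absolute block sums. It is a standard tool of multifractal analysis, and heavy tails alone can make its scaling look multifractal (see \citealp{jiang}, Section 7.1.1). Here a random variable $X$ is called heavy-tailed with index $\alpha>0$ if
$$P(|X|>x)=x^{-\alpha}L(x)$$
with $L$ slowly varying. This probability is then $x^{-\alpha+o(1)}$, and $E|X|^p<\infty$ for $0<p<\alpha$. Our proofs use nothing else about the tail.

The main result of \citet{gjlt}, their Theorem 1, gives the rate of growth of the partition function for heavy-tailed, exponentially mixing data. (All references are to the arXiv version.) Our aim is a simpler proof. The theorem cannot be proved exactly as stated, since it has counterexamples for every $\alpha$. In Section \ref{sec:pf} we identify the missing condition and show that it is necessary as well as sufficient. Our proof therefore covers every sequence, among those allowed by the original assumptions, for which the original conclusion is true.

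The argument of \citet{gjlt} is the only earlier one we know of for mixing sequences. It relies on a Rosenthal inequality and a central limit theorem for such sequences, on Karamata's theorem and on limit theory for maxima. It treats moments of order above, below and equal to $\alpha$ separately, with subcases in $\alpha$. We need none of these four results. Their place is taken by one observation, proved directly and for all $\alpha$ at once: up to a factor $n^{o(1)}$, no block sum exceeds the larger of its natural scale and its largest term.

In Section \ref{sec:app} we check the condition for common models and record the consequence for the scaling function. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:sum} a summary. The proofs are in Section \ref{sec:proofs}.

\section{The partition function}\label{sec:pf}

For a sample $X_1,\dots,X_n$, $q>0$ and $1\le t\le n$, the partition function is
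$$S_q(n,t)=\frac1{\lfloor n/t\rfloor}\sum_{i=1}^{\lfloor n/t\rfloor}
\Bigg|\sum_{j=1}^{\lfloor t\rfloor}X_{\lfloor t\rfloor(i-1)+j}\Bigg|^q .$$
The sample comes from a strictly stationary sequence, which we index by $\mathbb Z$ without loss of generality. Its strong mixing coefficients are
$$a(\tau)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_j,\,j\le0),\ B\in\sigma(X_j,\,j\ge\tau)\big\}.$$
The assumptions of \citet{gjlt} are the following.

\begin{itemize}
\item[(A)] The sequence $(X_j)$ is strictly stationary, $a(\tau)=O(e^{-b\tau})$ for some $b>0$, $X_0$ is heavy-tailed with index $\alpha>0$, and $EX_0=0$ if $\alpha>1$.
\end{itemize}

Put $\beta=\min\{\alpha,2\}$. Their theorem asserts that under (A), for all $q>0$ and $s\in(0,1)$,
\begin{equation}\label{limit}
\frac{\ln S_q(n,n^s)}{\ln n}\overset{P}{\to}R_\alpha(q,s):=\max\Big\{\frac{sq}{\beta},\ s+\frac q\alpha-1\Big\}.
\end{equation}
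They write $R_\alpha$ in four cases. The two forms agree because $\beta\le\alpha$ and $sq/\alpha-(s+q/\alpha-1)=(1-s)(1-q/\alpha)$. They attribute a special case to \citet{sly}.

To state the missing condition, surround each observation by a short window. For $x>1$ let
$$\ell(x)=\lceil\ln^2x\rceil,\qquad W_j(x)=\sum_{|i-j|\le\ell(x)}X_i,$$
$$G(x)=P(|X_0|>x),\qquad H(x)=P\big(|X_0|>x,\ |W_0(x)|>x\big).$$
The non-cancellation condition is
\begin{itemize}
\item[(NC)] $H(x)=x^{-\alpha+o(1)}$ as $x\to\infty$.
\end{itemize}
Equivalently, given that an observation exceeds $x$ in absolute value, the sum over its window does so with probability $x^{-o(1)}$. Large values may cluster, and this conditional probability may even tend to zero slowly. The condition does not involve $n$, $q$ or $s$.

\begin{theorem}\label{thm:main}
Suppose that {\rm(A)} holds.
\begin{itemize}
\item[\rm(a)] For all $q>0$, $s\in(0,1)$ and $\varepsilon>0$, $\ P\big(S_q(n,n^s)>n^{R_\alpha(q,s)+\varepsilon}\big)\to0$.
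\item[\rm(b)] If {\rm(NC)} holds, then \eqref{limit} holds for all $q>0$ and $s\in(0,1)$.
\item[\rm(c)] If {\rm(NC)} fails, then \eqref{limit} fails for every $q>0$ and $s\in(0,1)$ with $s+q/\alpha-1>sq/\beta$.
\end{itemize}
In particular, \eqref{limit} holds for all $q>0$ and $s\in(0,1)$ if and only if {\rm(NC)} holds.
\end{theorem}

The last sentence follows because pairs as in (c) always exist: take $q>\alpha$ and $s$ small.

The formula can be understood as follows. An ordinary block sum has size $n^{s/\beta}$, which accounts for the term $sq/\beta$. For $\theta>s/\beta$, a block contains an observation of size $n^\theta$ with probability about $n^{s-\alpha\theta}$. Such blocks occur in the sample as long as $\theta<1/\alpha$. Unless the large observation is cancelled, they contribute $n^{s+\theta(q-\alpha)}$ to the average. At $\theta=1/\alpha$ this is the second term of $R_\alpha$.

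\begin{remark}
The role of clusters of extremes in heavy-tailed sums is well known; see \citet{dh} and \citet{bjmw}. Describing a cluster by conditioning on a large $|X_0|$ is the viewpoint of \citet{bs}. Lemma \ref{lem:jump} below is a rough form of the single big jump principle (see \citealp{nagaev}). For dependent sequences, \citet{mw} prove a precise form under joint regular variation and further conditions, and \citet{gantert} obtains logarithmic results under $\beta$-mixing. Our proofs do not invoke these results.
\end{remark}

\section{Applications in heavy tail inference}\label{sec:app}

\subsection{Models without cancellation}

Condition (NC) can often be read off from the bivariate distributions or from a symmetry.

\begin{proposition}\label{prop}
Under {\rm(A)}, each of the following implies {\rm(NC)}:
\begin{itemize}
\item[\rm(i)] $\sup_{j\ne0}P(X_0>x,\ X_j<-x)=O(x^{-\alpha-\delta})$ for some $\delta>0$;
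\item[\rm(ii)] the law of the sequence is unchanged when $X_0$ alone is replaced by $-X_0$.
\end{itemize}
\end{proposition}

For independent data the probability in (i) is at most $G(x)^2$, so \eqref{limit} holds under (A) alone. The same conclusion holds for sequences bounded from below, such as centered insurance claims, since the probability then vanishes for large $x$.

The bound $G(x)^2$ also holds for a stationary Markov process whose transition laws increase stochastically with the starting point. Indeed, conditioning on the earlier of the two times expresses the probability as the mean of the product of a nondecreasing and a nonincreasing function of one variable, and such functions have nonpositive covariance. Processes of Ornstein--Uhlenbeck type are of this kind, since $X_t$ is $e^{-\lambda t}X_0$ plus independent noise. So are one-dimensional diffusions, as one sees by letting two copies run together once they meet. This covers the three dependent models simulated by \citet{gjlt}: the stable and Student processes of Ornstein--Uhlenbeck type and the Student diffusion.

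Part (ii) applies to GARCH sequences with symmetric innovations that satisfy (A).

\subsection{Scaling function}

\citet{gjlt} estimate $\alpha$ from the least squares slope $\hat\tau_{N,n}(q)$ of $\ln S_q(n,n^s)/\ln n$ against $s=1/N,\dots,(N-1)/N$. For fixed $N\ge3$ this slope is a fixed linear combination of the quantities in \eqref{limit}. Hence, under (A) and (NC), it converges in probability to the corresponding slope of $R_\alpha(q,\cdot)$. By convergence of Riemann sums, the latter tends to
$$\tau(q)=12\int_0^1\Big(s-\frac12\Big)R_\alpha(q,s)\,ds$$
as $N\to\infty$. This is their derivation of their Theorem 2, which is thus valid once (NC) is added.

\section{Examples}\label{sec:ex}

The following constructions are familiar from stable limit theory; see Section 3.2.2 and Remark 3.3 in the arXiv version of \citet{bjmw}. Fix $\alpha>0$, and let $\xi_j$ be independent and symmetric with $P(|\xi_j|>x)=x^{-\alpha}$ for $x\ge1$.

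\subsection{Example 1 - complete cancellation}

Let $X_j=\xi_j-\xi_{j-1}$. This sequence is stationary, $X_0$ is symmetric, $a(\tau)=0$ for $\tau\ge2$, and $G(x)\sim2x^{-\alpha}$. So (A) holds. Every block sum telescopes and has the law of $X_0$. For $q<\alpha$ it follows that
$$ES_q(n,n^s)=E|X_0|^q<\infty\quad\text{for all }n.$$
Thus $S_q(n,n^s)$ is bounded in probability. Since $R_\alpha(q,s)>0$, \eqref{limit} is false.

The example shows where the lower bound of \citet{gjlt} breaks down. They bound the sum over the block containing the sample maximum, with the maximum removed, by a moment inequality for fixed index sets. That index set is random, and here the remaining sum is typically as large as the maximum itself. For $\alpha>2$ their argument also needs $\sigma^2=\lim_t E(X_1+\dots+X_t)^2/t$ to be positive, whereas here it is zero.

\subsection{Example 2 - cancellation of the extremes only}

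Assuming $\sigma^2>0$ does not repair the statement. Let $\alpha>2$ and $X_j=\xi_j-\xi_{j-1}+\eta_j$, where the $\eta_j$ are independent fair signs, independent of $(\xi_j)$. Then (A) holds and $\sigma^2=1$. With $\ell=\ell(x)$, the variables $X_0$ and $W_0(x)$ differ by at most $2\ell+1$ from $\xi_0-\xi_{-1}$ and $\xi_\ell-\xi_{-\ell-1}$ respectively, and these two differences are independent. Hence $H(x)=O(x^{-2\alpha})$, and Theorem \ref{thm:main}(c) applies.

\section{Summary and discussion}\label{sec:sum}

Under (A), the exponent $R_\alpha(q,s)$ always bounds the growth of the partition function from above. It is the true exponent for all $q$ and $s$ exactly when large observations survive summation over a short window, in the sense of (NC). For inference this means that the partition function responds to the tails of sums over clusters, which may be lighter than the marginal tail. Some care is therefore needed with differenced data.

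\section{Proofs}\label{sec:proofs}

Assume (A), and write $\|U\|_p=(E|U|^p)^{1/p}$ for $p>0$. We quote one result, the covariance inequality of Ibragimov and Davydov (\citealp{doukhan}, Section 1.2.2). If $U$ is $\sigma(X_i,\,i\le j)$-measurable, $V$ is $\sigma(X_i,\,i\ge j+\tau)$-measurable and both are in $L^p$, $2<p\le\infty$, then
\begin{equation}\label{cov}
|\operatorname{Cov}(U,V)|\le8\,a(\tau)^{1-2/p}\,\|U\|_p\|V\|_p .
\end{equation}
Note that $a(\ell(x))$ tends to zero faster than any power of $1/x$.

Fix $s\in(0,1)$ and put
$$m=\lfloor n^s\rfloor,\qquad k=\lfloor n^{1-s}\rfloor,\qquad h=n^{s/\beta}.$$
For an interval $I$ of integers let $T(I)=\sum_{j\in I}X_j$ and $M(I)=\max_{j\in I}|X_j|$. Let $T_t=X_1+\dots+X_t$, with $T_0=0$. If $I_1,\dots,I_k$ are the blocks, then $S_q:=S_q(n,n^s)=k^{-1}\sum_i|T(I_i)|^q$. For nonnegative random variables we write $U_n\lesssim V_n$, or $V_n\gtrsim U_n$, if $P(U_n>n^\varepsilon V_n)\to0$ for every $\varepsilon>0$.

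The first lemma is the observation described in the introduction. Its proof combines two classical devices: truncation, as in \citet{nagaev}, and splitting into residue classes, as in \citet{hoeffding}.

\begin{lemma}\label{lem:max}
Let $\Lambda_n$ be the smallest number such that
$$|T(I)|\le\Lambda_n\max\{h,M(I)\}$$
for all intervals $I\subset\{1,\dots,n\}$ with $1\le|I|\le m$. Then $\|\Lambda_n\|_r=O(n^\varepsilon)$ for all $r,\varepsilon>0$. In particular $\Lambda_n\lesssim1$.
\end{lemma}

\begin{proof}
Fix $p\in(0,\beta)$, with $p>1$ if $\alpha>1$. Put $u=n^{s/p}\ge h$ and
$$f_1(y)=\frac yu\,\mathbf 1(|y|\le u),\qquad f_2(y)=\mathbf 1(|y|>u),$$
so that
\begin{equation}\label{split}
|T(I)|\le u\,\Big|\sum_{j\in I}f_1(X_j)\Big|+M(I)\sum_{j\in I}f_2(X_j).
\end{equation}
Let $f$ be either function and let $C=E|X_0|^p$. Then $|f|\le1$, and both $Ef(X_0)^2$ and $|Ef(X_0)|$ are at most $E|X_0/u|^p\le C/m$. These follow from pointwise bounds, except that for $Ef_1(X_0)$ with $\alpha>1$ we first write $Ef_1(X_0)=-E[(X_0/u)\mathbf 1(|X_0|>u)]$.

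Let $J$ be a set of at most $m$ integers and let $X_j^*$ be independent copies of $X_0$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E\exp\Big(\pm\sum_{j\in J}f(X_j^*)\Big)\le(1+2C/m)^m\le e^{2C}.$$
For even $r$ we have $y^r\le r!\cosh y$, so the $r$-th moment of this sum is at most $r!\,e^{2C}$.

Suppose now that the points of $J$ are at least $d=\ell(n)$ apart, and expand $(\sum_{j\in J}f(X_j))^r$. There are at most $m^r$ terms. Each is a product of at most $r$ factors, bounded by $1$ and belonging to distinct times. Splitting off these factors in time order by \eqref{cov} with $p=\infty$ changes the expectation of a term by at most $8ra(d)$. Therefore
$$E\Big(\sum_{j\in J}f(X_j)\Big)^r\le r!\,e^{2C}+8rm^ra(d)=O(1).$$
An interval $I$ with $|I|\le m$ is the union of $d$ such sets, its residue classes modulo $d$. By Minkowski's inequality, $\|\sum_{j\in I}f(X_j)\|_r=O(d)$ uniformly in $I$. There are at most $n^2$ intervals, so \eqref{split} gives
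$$\|\Lambda_n\|_r=O\big(n^{2/r}d\,u/h\big)=O\big(n^{2/r+s/p-s/\beta}\ln^2n\big).$$
Since $\|\cdot\|_r$ increases with $r$, it remains to take $r$ large and $p$ close to $\beta$.
\end{proof}

For $t\le m$ we have $|T_t|\le\Lambda_n\max\{h,M(I_1)\}$, and $\|M(I_1)\|_{p'}\le m^{1/p'}\|X_0\|_{p'}$ for $p'<\alpha$. Apply H\"older's inequality, let $p'\uparrow\alpha$ and use $m^{1/\alpha}\le h$ to obtain
\begin{equation}\label{moment}
\max_{t\le m}\|T_t\|_p\le h\,n^{o(1)}\qquad\text{for }0<p<\alpha .
\end{equation}

The second lemma is the only place where (NC) enters the lower bound.

\begin{lemma}\label{lem:jump}
Assume {\rm(NC)}. Let $x=n^\theta$ with $\theta>s/\alpha$, and suppose that for some $\delta>0$
\begin{equation}\label{small}
\max_{t\le m}P(|T_t|>x/4)=O(n^{-\delta}).
\end{equation}
Then $P(|T_m|>x/2)\ge n^{s-\alpha\theta+o(1)}$.
\end{lemma}

\begin{proof}
Let $\ell=\ell(x)$ and let $J$ be the set of multiples of $\ell$ in $(\ell,m-\ell]$, so that $|J|=n^{s+o(1)}$. For $j\in J$ let $A_j=\{|X_j|>x,\ |T_m|>x/2\}$ and write
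$$T_m=T_{j-\ell-1}+W_j(x)+(T_m-T_{j+\ell}).$$
If $|X_j|>x$ and $|W_j(x)|>x$, then $A_j$ occurs unless one of the two outer terms exceeds $x/4$ in absolute value. Each outer term involves only times on one side of $j$, at distance more than $\ell$. By \eqref{small} and (NC), uniformly in $j$,
$$P(A_j)\ge H(x)-G(x)\,O(n^{-\delta})-2a(\ell)=n^{-\alpha\theta+o(1)}.$$
For distinct $i,j\in J$ we have $P(A_i\cap A_j)\le G(x)^2+a(\ell)=n^{-2\alpha\theta+o(1)}$. Bonferroni's inequality gives
$$P(|T_m|>x/2)\ge P\Big(\bigcup_{j\in J}A_j\Big)\ge n^{s-\alpha\theta+o(1)}-n^{2(s-\alpha\theta)+o(1)},$$
and the claim follows because $s-\alpha\theta<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $V=\sum_{j=1}^n|X_j|^\alpha$. For $0<\gamma<1$ we have $EV^\gamma\le nE|X_0|^{\alpha\gamma}$, so Markov's inequality with $\gamma$ near $1$ gives $V\lesssim n$. Also $\sum_iM(I_i)^\alpha\le V$. The function $y\mapsto y^{q/\alpha}$ is concave for $q\le\alpha$ and superadditive for $q>\alpha$, whence
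$$\frac1k\sum_{i=1}^kM(I_i)^q\le\max\Big\{\Big(\frac Vk\Big)^{q/\alpha},\ \frac{V^{q/\alpha}}k\Big\}
\lesssim n^{\max\{sq/\alpha,\ s+q/\alpha-1\}}.$$
By Lemma \ref{lem:max},
$$S_q\le\Lambda_n^q\Big(h^q+\frac1k\sum_{i=1}^kM(I_i)^q\Big)\lesssim n^{R_\alpha(q,s)}.$$

\medskip
(b) In view of (a), we must show that $S_q\gtrsim n^{R_\alpha(q,s)}$. We count large blocks. For $y=y_n>0$ and a constant $c<1-s$,
\begin{equation}\label{count}
P(|T_m|>y)\ge n^{-c+o(1)}\quad\text{implies}\quad S_q\gtrsim y^qn^{-c}.
\end{equation}
Indeed, the number $K$ of blocks with $|T(I_i)|>y$ has mean $kP(|T_m|>y)\to\infty$. Blocks that are neither equal nor adjacent are more than $m$ apart, so $\operatorname{Var}K\le3EK+k^2a(m)$. Thus $K/EK\to1$ in probability, and \eqref{count} follows from $S_q\ge y^qK/k$.

If $\theta>s/\beta$, then \eqref{small} holds by \eqref{moment} and Markov's inequality. Lemma \ref{lem:jump} and \eqref{count}, with $y=n^\theta/2$ and $c=\alpha\theta-s$, give
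\begin{equation}\label{theta}
S_q\gtrsim n^{s+\theta(q-\alpha)}\qquad\text{whenever }s/\beta<\theta<1/\alpha .
\end{equation}
For $\alpha\le2$ this range is not empty. Letting $\theta$ tend to its two endpoints gives the two terms of $R_\alpha(q,s)$, which finishes this case. If $\alpha>2$ and $s+q/\alpha-1>sq/2$, then $s/2<1/\alpha$, and we let $\theta\uparrow1/\alpha$ in \eqref{theta}.

It remains to show that $S_q\gtrsim n^{sq/2}$ when $\alpha>2$. Fix $p\in(2,\alpha)$. By \eqref{cov} the covariances of $(X_j)$ decay exponentially, so
$$ET_t^2=\sigma^2t+O(1),\qquad\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)\ge0 .$$
Suppose that $\sigma=0$. Then $ET_t^2$ is bounded, and Chebyshev's inequality gives \eqref{small} for $\theta=s/(\alpha-1)$. Lemma \ref{lem:jump} yields $ET_m^2\ge n^{2\theta+s-\alpha\theta+o(1)}=n^{\theta+o(1)}\to\infty$, a contradiction. Hence $\sigma>0$. With $y=\sigma\sqrt m/2$, H\"older's inequality gives the Paley--Zygmund bound
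$$\tfrac34\sigma^2m+O(1)=ET_m^2-y^2\le\|T_m\|_p^2\,P(|T_m|>y)^{1-2/p}.$$
By \eqref{moment}, $\|T_m\|_p^2\le m\,n^{o(1)}$, so $P(|T_m|>y)=n^{o(1)}$. Now \eqref{count} with $c=0$ completes the proof of (b).

\medskip
(c) Since $H\le G$, the failure of (NC) means that $H(x)\le x^{-\alpha-\delta}$ for some $\delta>0$ along a sequence $x\to\infty$. The assumption on $(q,s)$ forces $s/\beta<1/\alpha$, so we can choose $\theta$ with
$$\max\Big\{\frac s\beta,\ \frac1{\alpha+\delta},\ \frac{1-s}\alpha,\ \frac{1+s}{2\alpha}\Big\}<\theta<\frac1\alpha .$$
We work along this sequence, with $n=\lceil x^{1/\theta}\rceil$ and $\ell=\ell(x)$. Then $x\sim n^\theta$, and eventually $h\le x$. Call $j\in\{1,\dots,km\}$ large if $|X_j|>x$. Consider the events that
\begin{itemize}
\item some large $j$ has $|W_j(x)|>x$;
\item the window $[j-\ell,j+\ell]$ of some large $j$ is not contained in the block of $j$;
\item some block contains two large indices more than $\ell$ apart.
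\end{itemize}
Their probabilities are at most $nH(x)$, $2k\ell G(x)$ and $nm(G(x)^2+a(\ell))$ respectively. All three tend to zero by the choice of $\theta$.

Outside these events, each block either has no large index, or consists of a window with $|W_j(x)|\le x$ and at most two intervals with no large index. By Lemma \ref{lem:max}, with probability tending to one,
$$\max_i|T(I_i)|\le(1+2\Lambda_n)\,x,$$
and hence $\max_i|T(I_i)|\lesssim n^\theta$. Choose $q'\in(0,q)$ that still satisfies $s+q'/\alpha-1>sq'/\beta$. By (a),
$$S_q\le S_{q'}\max_i|T(I_i)|^{q-q'}\lesssim n^{s+q'/\alpha-1+\theta(q-q')}
=n^{R_\alpha(q,s)-(q-q')(1/\alpha-\theta)}$$
along our sequence of $n$. The exponent is smaller than $R_\alpha(q,s)$, so \eqref{limit} fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $H\le G$, only a lower bound on $H$ is needed. Let $\ell=\ell(x)$.

(i) If $|X_0|>2x$ and $|W_0(x)|\le x$, then one of the other $2\ell$ terms of the window has sign opposite to $X_0$ and absolute value above $x/(2\ell)$. By stationarity, (i) covers both signs of $X_0$. Hence
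$$H(x)\ge G(2x)-4\ell\cdot O\big((x/(2\ell))^{-\alpha-\delta}\big)=x^{-\alpha+o(1)}.$$

(ii) Write $W_0(x)=Y+X_0$. If $|X_0|>x$, then $|Y+X_0|>x$ or $|Y-X_0|>x$. The pairs $(X_0,Y)$ and $(-X_0,Y)$ have the same law, so $G(x)\le2H(x)$.
\end{proof}

\end{document}
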